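# Optimal transport penalties learn exactly what kernels learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PAC-Bayesian procedure trades its cumulative loss against a divergence from a prior. Chee and Loustau proposed entropic optimal transport for this role, aiming at regret bounds that accommodate any ad-hoc criterion. We determine the problems on which such penalties succeed. Even when the cost, the prior and the entropic parameter are chosen freely, sublinear regret is possible if and only if the losses can be uniformly approximated by balls of a reproducing kernel Hilbert space. For classification, the best regret is either $O(\sqrt T)$ or linear, and the first case occurs exactly for the classes that are learnable under pure differential privacy. The main step is a lower bound in terms of the margin, valid for all transport penalties at once. It is sharp: on a class of $p$ experts where a Bregman penalty has regret $O(\sqrt T)$, every transport penalty pays $\Omega(\sqrt{T\log p})$, the worst-case rate of exponential weights.

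*Keywords:* PAC-Bayesian theory; Convex duality; Bregman divergence; Optimal transport; Margin complexity; Regret bounds

## 1. Introduction

### 1.1. PAC-Bayesian theory and transport penalties

Since McAllester [2], PAC-Bayesian procedures select a distribution $\rho$ on a set $\mathcal G$ of decisions by minimizing an empirical loss plus a multiple of the Kullback-Leibler divergence $\mathcal K(\rho,\pi)$ from a prior. In sequential prediction this gives exponential weights (see [3]). Their worst-case regret $\sqrt{T\log|\mathcal G|}$ ignores any similarity between decisions, and is void for very large classes.

Chee and Loustau [1] put forward two replacements. The first is a Bregman divergence. The second is the entropic transport cost

$$\mathcal W_\alpha(\rho,\pi)=\inf_{\Lambda}\Big\{\int C\,d\Lambda+\alpha\,\mathcal K(\Lambda,\rho\otimes\pi)\Big\},\tag{1}$$

where $\Lambda$ ranges over the couplings of $\rho$ and $\pi$. Their analysis of (1) passes through the Bregman divergence generated by $\rho\mapsto\mathcal W_\alpha(\rho,\pi)$. It leaves a residual of $T$ terms, which is not shown to be $o(T)$. Later work gives generalization bounds involving transport costs under various sufficient conditions [4, 5, 6, 7].

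The power of Bregman penalties is understood. Srebro, Sridharan and Tewari [8] showed that some convex penalty is always nearly minimax, and Gatmiry, Schneider and Jegelka [9] removed their logarithmic loss. For transport penalties, the closest results concern the two ends of the range of $\alpha$.

- For $\alpha=0$, a transport penalty amounts to following a perturbed leader (see [10, 11]). Cohen and Hazan [12] proved a regret lower bound for a class of log-concave perturbations.
- For a fixed cost and $\alpha\to\infty$, debiased versions of (1) converge to kernel norms [13, 14].

We know of no earlier result that identifies what can be learned when $C$, $\pi$ and $\alpha$ may all be tailored to the problem.

### 1.2. Main contributions

A *problem* is a finite set $\mathcal G$ together with a set of losses $\mathcal L\subset[-1,1]^{\mathcal G}$ such that $0\in\mathcal L=-\mathcal L$. Infinite classes are treated through bounds that are uniform over a family of problems, such as all their finite restrictions. We write $\langle\rho,f\rangle=\mathbb E_{g\sim\rho}f(g)$ and $L_t=\ell_1+\dots+\ell_t$.

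---

**Algorithm 1** Penalized posterior

**init.** A continuous convex penalty $\Phi$ on $\mathcal P(\mathcal G)$ and a criterion $\mathrm{pen}:\mathcal G\to\mathbb R_+$.

**repeat** for $t=1,2,\dots$: predict with

$$\hat\rho_t\in\arg\min_{\rho\in\mathcal P(\mathcal G)}\big\{\langle\rho,\mathrm{pen}+L_{t-1}\rangle+\Phi(\rho)\big\},$$

then observe $\ell_t\in\mathcal L$. Ties are broken by any rule that depends only on the past.

---

The goal set in [1] is a regret bound of the form

$$\sum_{t=1}^T\langle\hat\rho_t,\ell_t\rangle\le\min_{g\in\mathcal G}\big\{L_T(g)+\mathrm{pen}(g)\big\}+\delta\qquad\text{for all }\ell_1,\dots,\ell_T\in\mathcal L.\tag{2}$$

A *transport penalty* is a function $\Phi=\mathcal W_\alpha(\cdot,\pi)$, where $\alpha\ge0$, $(\Omega,\pi)$ is any probability space, and $C(g,\cdot)\in L^1(\pi)$ for each $g$. A temperature can be absorbed into $C$ and $\alpha$. Let $V_T$ be the infimum of the $\delta$ for which some transport penalty achieves (2) for every criterion. The penalty may depend on $\mathcal G$, $\mathcal L$ and $T$.

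We prove the following.

- On a family of problems, $V_T=o(T)$ holds uniformly if and only if the losses are uniformly approximable by kernel balls (Theorem 2.6). The uniform prior on $\mathcal G$ then suffices.
- For classification, $V_T$ is either $O(\sqrt T)$ or linear, according to whether the class is learnable under pure differential privacy (Corollary 2.7).
- General convex penalties can beat all transport penalties by a factor $\sqrt{\log|\mathcal G|}$, which is the largest possible gap (Corollary 2.8).

The lower bound behind these results is Theorem 2.5. It also has versions for the ordinary regret, with $\mathrm{pen}=0$.

## 2. PAC-Bayesian inequalities

For a penalty $\Phi$ and $S,f\in\mathbb R^{\mathcal G}$, define

$$\Psi(S)=\max_{\rho}\{\langle\rho,S\rangle-\Phi(\rho)\},\qquad \Delta_f\Psi(S)=\Psi(S+f)+\Psi(S-f)-2\Psi(S),$$

$$\mathcal J_\Phi(\rho,\rho')=\Phi(\rho)+\Phi(\rho')-2\Phi\big(\tfrac{\rho+\rho'}2\big).$$

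We write $\operatorname{osc}=\max-\min$. All proofs are given in Section 3.

### 2.1. Bregman divergences

We start with a form of the standard analysis of Algorithm 1.

**Lemma 2.1.** *If $\Delta_\ell\Psi\le\beta$ for all $\ell\in\mathcal L$, then for every $T$ and every criterion,*

$$\sum_{t=1}^T\langle\hat\rho_t,\ell_t\rangle\le\min_\rho\big\{\langle\rho,\mathrm{pen}+L_T\rangle+\Phi(\rho)-\min\Phi\big\}+\beta T.$$

*Hence (2) holds with $\delta=\operatorname{osc}\Phi+\beta T$. The hypothesis is satisfied if $\langle\rho-\rho',\ell\rangle\le\mathcal J_\Phi(\rho,\rho')+\beta$ for all $\rho,\rho',\ell$.*

The sequential Rademacher complexity is $\mathcal R_T=\sup\mathbf E\max_g\sum_{t\le T}\sigma_t\ell_t(g)$. Here the $\sigma_t$ are independent random signs, and the supremum is over predictable sequences in $\mathcal L$.

**Proposition 2.2.** *Every learner has worst-case regret at least $\mathcal R_T$. Some convex penalty achieves (2) for every criterion with $\delta=3\mathcal R_T$.*

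**Remark 1.** This is the universality theorem of [8, 9], in the finite-horizon form that we need as a benchmark. Its proof is a Burkholder-type construction, as in [15].

### 2.2. Optimal transport

A *feature map* is a map $\varphi$ from $\mathcal G$ to the unit ball of a Hilbert space. Fix $\varepsilon\in(0,1]$.

The *kernel radius* $\gamma_\varepsilon$ is the infimum of the $\gamma$ with the following property: for a single feature map $\varphi$, every $\ell\in\mathcal L$ is within $\varepsilon$, in sup norm, of a function $u\cdot\varphi+\text{const}$ with $\|u\|\le\gamma$.

Two distributions $\mu,\mu'$ are *$\varepsilon$-separated* if $\min_{\operatorname{supp}\mu}\ell\ge\max_{\operatorname{supp}\mu'}\ell+\varepsilon$ for some $\ell\in\mathcal L$. The *margin* is

$$\kappa_\varepsilon=\sup_\varphi\ \inf\big\{\|\langle\mu-\mu',\varphi\rangle\|:\ \mu,\mu'\ \varepsilon\text{-separated}\big\},\qquad\inf\emptyset=+\infty.$$

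A problem is *binary* if $\mathcal L=\{0\}\cup\{\pm\mathbf 1_A:A\in\mathcal A\}$ for a collection $\mathcal A$ of subsets of $\mathcal G$. This is online classification: each instance $x$ defines the set $A=\{g:g(x)=1\}$. In this case $1/\kappa_1$ is the usual margin complexity, up to constants [16].

For a binary problem, let $B$ be the one-way public-coin communication complexity. This is the least length of a message $m(g,r)$, computed from $g$ and a shared random seed $r$, from which each value $\mathbf 1_A(g)$ can be decoded with error probability at most $1/3$.

**Lemma 2.3.** *The following functions of $\rho$ are uniform limits of transport penalties.*

- *The function $\|\langle\rho,\varphi\rangle\|^2$, for any feature map. Here one can take $\Omega=\mathcal G$ and $\pi$ uniform.*
- *Any finite sum $\sum_i m_i\,s(\langle\rho,k_i\rangle)$ with $m_i>0$, where either $s(x)=-\log x$ and $k_i>0$, or $s(x)=x\log x$ and $0\le k_i\le1$.*

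**Remark 2.** The three pointwise Bregman generators discussed in [1] are therefore limits of transport penalties. In particular, transport penalties do at least as well as exponential weights.

**Theorem 2.4.** *For every problem and every $\varepsilon$,*

$$V_T\le\gamma_\varepsilon\sqrt{2T}+2\varepsilon T\qquad\text{and}\qquad V_T\le2\sqrt{T\log|\mathcal G|}.$$

*The first bound needs only $\Omega=\mathcal G$ with the uniform prior. For binary problems, $V_T=O(\sqrt{BT})$ with a universal constant.*

The next theorem is the core of the paper.

**Theorem 2.5.** *Let $\varepsilon\in(0,1]$ satisfy $\kappa_\varepsilon\le1$, and put $c=10^{-7}$. Run Algorithm 1 with any transport penalty. Then*

$$\delta\ge c\,\min\Big\{\varepsilon^2\vartheta T,\ \varepsilon\sqrt{T\log(1/\kappa_\varepsilon)}\Big\}$$

*in each of the following cases.*

- *(a) The bound (2) holds for every criterion, and $\vartheta=\varepsilon^2$.*
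- *(b) The bound (2) holds for $\mathrm{pen}=0$, and $\mathcal L\supset[-\vartheta,\vartheta]^{\mathcal G}$.*
- *(c) For $\mathrm{pen}=0$, the regret after any number $t$ of rounds is at most $\delta\max(1,t/T)$. Moreover $\mathcal L$ contains the point losses $s\mathbf 1_{\{g\}}$ with $|s|\le1$, and $\vartheta=1$.*

*Sketch of proof.* Put $k_g=e^{-C(g,\cdot)/\alpha}$ and consider the logarithmic barrier $w\mapsto-\alpha\mathbb E_\pi\log\langle w,k\rangle$. After a reweighting of the decisions, the curvature of $\mathcal W_\alpha$ is dominated by that of the barrier. Regret $\delta$ then forces a smoothed barrier to have range $O(\delta)$, and Jensen gap of order $T/\delta$ on every separated pair.

We apply this to empirical measures of sizes $1,2,4,\dots$ drawn from a separated pair. A Laplace transform splits each gap into a variance term and a bias term. The variance terms telescope to the range. So within $O(\delta^2/T)$ doublings some bias term must be large, and bias terms are controlled by a single feature map.

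**Remark 3.** If $\Phi$ is differentiable at $\rho_1$, the choice $\mathrm{pen}=\text{const}-\nabla\Phi(\rho_1)$ turns the penalty into the Bregman divergence $\mathcal B_\Phi(\cdot,\rho_1)$. Case (a) thus covers the divergence generated by $\mathcal W_\alpha$ in [1], with an arbitrary prior.

**Remark 4.** The penalty is fixed over time. We make no claim about the recursion of [1] that recentres $\mathcal W_\alpha$ at each posterior, about debiased Sinkhorn divergences, or about computational cost.

### 2.3. Generic regret bounds

**Theorem 2.6.** *For any family $\mathscr F$ of problems, the following are equivalent.*

1. *$\sup_{\mathscr F}V_T=o(T)$.*
2. *The same holds when the prior is required to be uniform on $\Omega=\mathcal G$.*
3. *$\liminf_{T}\sup_{\mathscr F}V_T/T=0$.*
4. *$\sup_{\mathscr F}\gamma_\varepsilon<\infty$ for every $\varepsilon\in(0,1]$.*

**Remark 5.** The criterion is not essential. For problems containing the point losses, Theorem 2.5(c) and Lemma 2.1 give the same characterization for ordinary regret bounds that hold at all horizons.

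**Corollary 2.7.** *Let $\mathscr F$ be a family of binary problems. If $\sup_{\mathscr F}B<\infty$, then $\sup_{\mathscr F}V_T=O(\sqrt T)$. Otherwise $\sup_{\mathscr F}V_T\ge cT$ for every $T$.*

**Remark 6.** Feldman and Xiao [17] proved that PAC learning under pure differential privacy, with constant accuracy, confidence and privacy parameters, has sample complexity $\Theta(B)$. Online learnability of a binary class is equivalent to learnability under approximate differential privacy [18]. Thus Bregman penalties correspond to approximate privacy, and transport penalties to pure privacy.

The point-line incidence class, which [17] uses to separate the two notions of privacy, shows that our bounds are sharp.

**Corollary 2.8.** *Let $q\ge16$ be a prime power, $\mathcal G=\mathbb F_q^2$, $p=q^2$ and $T\ge\log^2p$. Let $\mathcal L$ be the binary problem whose sets are the affine lines, and let $\mathcal L^+=\mathcal L\cup[-\vartheta,\vartheta]^{\mathcal G}$ with $\vartheta=(\log p)^{-1/2}$.*

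*On both problems some convex penalty achieves $\delta=O(\sqrt T)$, whereas $V_T=\Theta(\sqrt{T\log p})$. On $\mathcal L^+$, the lower bound already holds for $\mathrm{pen}=0$. All constants are universal.*

**Remark 7.** For an individual binary problem and large $T$, we locate $V_T^2/T$ between $\log(1/\kappa_1)$ and $B$, up to constants. These two quantities agree in Corollary 2.8 but not in general, and we leave the exact order open.

## 3. Proofs

The function $\Psi$ is convex and nondecreasing, and $\Psi(S+x)=\Psi(S)+x$ for constants $x$. Put $S_t=-\mathrm{pen}-L_t$. By the definition of $\hat\rho_t$,

$$\Psi(S_{t-1}+f)\ge\Psi(S_{t-1})+\langle\hat\rho_t,f\rangle\qquad\text{for all }f.\tag{3}$$

If two penalties differ by at most $\zeta$, so do their conjugates. We write $\chi(x)=x-1-\log x\ge0$.

### 3.1. Proofs of Lemma 2.1 and Proposition 2.2

By (3) and the hypothesis,

$$\langle\hat\rho_t,\ell_t\rangle\le\Psi(S_{t-1}+\ell_t)-\Psi(S_{t-1})\le\Psi(S_{t-1})-\Psi(S_t)+\beta.$$

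Sum over $t$ and use $\Psi(S_0)\le-\min\Phi$. For the last statement, let $\rho,\rho'$ attain $\Psi(S+\ell)$ and $\Psi(S-\ell)$. Testing $\Psi(S)$ with their midpoint gives $\Delta_\ell\Psi(S)\le\langle\rho-\rho',\ell\rangle-\mathcal J_\Phi(\rho,\rho')$. This proves the lemma.

Against the losses $-\sigma_t\ell_t$, every learner has expected loss zero. This gives the lower bound in Proposition 2.2. For the upper bound, define

$$\Psi(S)=\sup\mathbf E\Big[\max\Big(S+\sum_{t\le\tau}\sigma_t\ell_t\Big)-\frac{\tau\mathcal R_T}T\Big],$$

where the supremum is over predictable sequences and bounded stopping times $\tau\ge0$.

Cut time into blocks of length $T$. At most $1+\tau/T$ blocks are started, and each adds at most $\mathcal R_T$ to the maximum in conditional expectation. Hence $\max S\le\Psi(S)\le\max S+\mathcal R_T$. Since $\Psi$ is convex, it is the conjugate of a closed convex function $\Phi:\mathcal P(\mathcal G)\to[-\mathcal R_T,0]$. Such a function on a simplex is continuous.

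Taking a first step along $\ell$ shows that $\Delta_\ell\Psi\le2\mathcal R_T/T$. Lemma 2.1 concludes. ∎

### 3.2. Proof of Lemma 2.3

Let $\Omega$ be finite, and let $\pi$ and $p_g$, $g\in\mathcal G$, be distributions with full support. Take $C(g,\omega)=\alpha\log(\pi(\omega)/p_g(\omega))$. Writing couplings as $\rho(g)q_g(\omega)$ and using the joint convexity of $\mathcal K$, we get

$$\mathcal W_\alpha(\rho,\pi)=\alpha\min_{\langle\rho,q\rangle=\pi}\sum_g\rho(g)\,\mathcal K(q_g,p_g)\ \ge\ \alpha\,\mathcal K(\pi,\langle\rho,p\rangle).\tag{4}$$

All error terms below are uniform in $\rho$.

*Squared norms.* Projecting $\varphi$ on the span of the differences $\varphi(g)-\varphi(g')$ changes $\|\langle\rho,\varphi\rangle\|^2$ by a constant. This span has dimension less than $|\mathcal G|$. So we may view each $\varphi(g)$ as a centred element of $L^2(\pi)$, with $\pi$ uniform on $\mathcal G$.

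Put $\bar\varphi=\langle\rho,\varphi\rangle$, $p_g=(1+\tau\varphi(g))\pi$ and $\alpha=2/\tau^2$. The lower bound in (4) equals $\|\bar\varphi\|^2+O(\tau)$. So does the value of the feasible choice $q_g=(1+\tau\varphi(g)-\tau\bar\varphi)\pi$. Let $\tau\to0$.

*Logarithms.* Take $\Omega=\{0,\dots,n\}$. For $i\ge1$, put

$$\pi(i)=\frac{m_i}\alpha,\qquad p_g(i)=\frac{m_ik_i(g)}\alpha,\qquad q_g(i)=\frac{p_g(i)}{\langle\rho,k_i\rangle},$$

and place the remaining masses at $0$. For large $\alpha$ these are distributions, and $q$ is feasible. Its value and the lower bound in (4) both equal $\sum_im_i\chi(\langle\rho,k_i\rangle)+O(1/\alpha)$. Adding a function of $g$ to the cost adds an arbitrary affine function of $\rho$. This settles $s=-\log$.

*Entropies.* We have

$$x\log x-x+1=\int_0^\infty\chi\Big(\frac{x+y}{1+y}\Big)dy,$$

because both sides have second derivative $1/x$ and vanish to first order at $1$. For $x\in[0,1]$, the integrand is dominated by the integrable function $\chi(y/(1+y))$. The integral is therefore a uniform limit of Riemann sums, to which the previous case applies. ∎

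### 3.3. Proof of Theorem 2.4

Suppose that $\Phi$ is a uniform limit of transport penalties, that $\operatorname{osc}\Phi\le D$, and that

$$\langle\rho-\rho',\ell\rangle\le\sqrt{v\,\mathcal J_\Phi(\rho,\rho')}+\eta\qquad\text{for all }\rho,\rho',\ell.$$

Lemma 2.1 applies to $\Phi/\lambda$ with $\beta=v\lambda/4+\eta$. Replacing $\Phi/\lambda$ by a transport penalty within $\zeta$ of it adds at most $(2+4T)\zeta$ to the bound. Letting $\zeta\to0$ and optimizing over $\lambda$ gives

$$V_T\le\sqrt{vDT}+\eta T.\tag{5}$$

For $\Phi=\|\langle\rho,\varphi\rangle\|^2$, we have $\mathcal J_\Phi=\frac12\|\langle\rho-\rho',\varphi\rangle\|^2$. For any $\gamma>\gamma_\varepsilon$ we can thus take $D=1$, $v=2\gamma^2$ and $\eta=2\varepsilon$. This proves the first bound.

Next let $H(P)=\sum_yP(y)\log P(y)$. The inequality $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$ gives $\mathcal J_H(P,P')\ge\frac12\sum(P-P')^2/(P+P')$. By Cauchy-Schwarz,

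$$\langle P-P',f\rangle^2\le2\,\langle P+P',f^2\rangle\,\mathcal J_H(P,P').\tag{6}$$

With $\Phi=H$, we obtain $v=4$ and $D=\log|\mathcal G|$, which proves the second bound.

Finally, take a binary problem and a $B$-bit protocol. There are finitely many deterministic protocols, so we may assume that the seed takes finitely many values. Let $P^j_\rho$ be the law of $(r_i,m(g,r_i))_{i\le2^j}$, for $g\sim\rho$ and independent seeds. It is linear in $\rho$. Put

$$\Phi(\rho)=\sum_{j\ge0}4^{-j}H(P^j_\rho).$$

Given the seeds, the messages have entropy at most $2^jB\log2$. Hence $\operatorname{osc}\Phi\le2B$. The series converges uniformly, so $\Phi$ is a limit of transport penalties by Lemma 2.3.

Fix $A\in\mathcal A$. Let $u_j$ be the majority of the first $2^j$ decoded values of $\mathbf 1_A(g)$, and let $u_{-1}=0$. By Hoeffding's inequality, $u_j$ errs with probability at most $e^{-2^j/18}$ for every $g$. So $d_j=u_j-u_{j-1}$ is nonzero with probability at most $v_j=2e^{-2^j/36}$, and $\rho(A)=\sum_j\langle P_\rho^j,d_j\rangle$. By (6) and Cauchy-Schwarz,

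$$(\rho(A)-\rho'(A))^2\le\Big(\sum_j4^{j+1}v_j\Big)\mathcal J_\Phi(\rho,\rho').$$

The sum is a universal constant, and (5) concludes. ∎

### 3.4. Three lemmas on entropic transport

In this subsection $\Omega$ is finite, $\alpha>0$, and $\mathbb E$ denotes expectation under $\pi$. Put $k_g=e^{-C(g,\cdot)/\alpha}$. The mutual information of a coupling equals $\min_w\mathbb E\,\mathcal K(\Lambda(\cdot|\omega),w)$. The Gibbs variational formula then yields the classical rate-distortion identity (see [19]):

$$\Psi(S)=\max_{w\in\mathcal P(\mathcal G)}\alpha\,\mathbb E\log\sum_gw(g)e^{S(g)/\alpha}k_g.\tag{7}$$

Let $w_0$ attain the maximum for $S=0$. Dividing every $k_g$ by $\langle w_0,k\rangle$ only shifts $\Psi$ by a constant. We may therefore assume that

$$\langle w_0,k\rangle\equiv1,\qquad\Psi(0)=0,\qquad\mathbb Ek_g\le1\quad\text{for all }g.$$

The last inequality is the first-order condition at $w_0$.

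For positive functions $a,a'$ on $\Omega$, define

$$S^a(g)=-\alpha\log\mathbb E[k_g/a],\qquad J(a,a')=\alpha\,\mathbb E\log\frac{(a+a')^2}{4aa'}.$$

For $w\in\mathcal P(\mathcal G)$, define the reweighted distribution $\rho_w(g)=w(g)\,\mathbb E[k_g/\langle w,k\rangle]$.

**Lemma 3.1.** *Let $a=\langle w,k\rangle$, $a'=\langle w',k\rangle$ and $\bar a=(a+a')/2$. Then $\Psi(S^a)=\alpha\mathbb E\log a$, and for every $f$,*

$$\Delta_f\Psi(S^{\bar a})\ge\langle\rho_w-\rho_{w'},f\rangle-J(a,a').$$

*Proof.* Each function $e^{S^a(g)/\alpha}k_g/a$ has mean one. So (7) and Jensen's inequality give $\Psi(S^a)\le\alpha\mathbb E\log a$.

For any $S$, test (7) with $\rho_w$ and use the concavity of the logarithm:

$$\Psi(S)\ge\alpha\mathbb E\log a+\alpha\mathbb E\log\sum_g\frac{w(g)k_g}{a}\,e^{(S-S^a)(g)/\alpha}\ge\alpha\mathbb E\log a+\langle\rho_w,S-S^a\rangle.\tag{8}$$

Taking $S=S^a$ proves the identity. By Jensen's inequality again,

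$$\langle\rho_w,S^{\bar a}-S^a\rangle\ge-\alpha\log\sum_gw(g)\,\mathbb E[k_g/\bar a]=-\alpha\log\mathbb E[a/\bar a].$$

The same holds for $w'$. Since $\mathbb E[a/\bar a]+\mathbb E[a'/\bar a]=2$, these two lower bounds have a nonnegative sum. Now add (8) for $(w,S^{\bar a}+f)$ and for $(w',S^{\bar a}-f)$, and subtract $2\Psi(S^{\bar a})=2\alpha\mathbb E\log\bar a$. ∎

The cost may take arbitrarily large values, so we smooth it. For $\theta\in(0,1]$, put $b_g=(1-\theta)k_g+\theta$, and let $\mathcal C_\theta$ be the convex hull of the $b_g$. Every $a\in\mathcal C_\theta$ has the form $\langle w,k\rangle$, and satisfies $a\ge\theta$ and $\mathbb Ea\le1$.

**Lemma 3.2.** *Let $R>0$ and $M>2000R/\varepsilon^2$. Assume that $\Psi(S)\ge\max S-R$ whenever $\|S\|_\infty\le M$. Then there is $\theta\in(0,1)$ such that every $a\in\mathcal C_\theta$ satisfies*

$$-\alpha\mathbb E\log a\le R,\qquad\|S^a\|_\infty\le M,\qquad\mathbb E[\theta/a]\le\varepsilon/8.$$

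*Proof.* Put $Q=32R/\varepsilon$ and $\theta_0=\frac\varepsilon{32}e^{-Q/\alpha}$. The function $m(\theta)=\max_{a\in\mathcal C_\theta}\max(-S^a)$ is continuous, and $m(1)\le0$. We first show that, for $\theta\in[\theta_0,1)$,

$$m(\theta)\le M\ \Longrightarrow\ m(\theta)\le2000R/\varepsilon^2.\tag{9}$$

*Step 1: consequences of $m(\theta)\le M$.* Apply the hypothesis to $\min(S^a,M)$. By monotonicity and Lemma 3.1, $\min(\max S^a,M)\le R+\alpha\mathbb E\log a\le R$. Since $R<M$, this gives

$$\max S^a\le R+\alpha\mathbb E\log a\le R.\tag{10}$$

Let $D=-\alpha\mathbb E\log b_g$. From $1/x\ge1-\log x$ we get

$$(1-\theta)\,\mathbb E[k_g/b_g]=1-\theta\,\mathbb E[1/b_g]\le1-\theta-\theta D/\alpha.$$

Hence $S^{b_g}(g)\ge\theta D/(1-\theta)$. By (10), $S^{b_g}(g)\le R-D$, so $D\le(1-\theta)R$. By convexity,

$$-\mathbb E\log a\le\eta:=(1-\theta)R/\alpha\qquad\text{for all }a\in\mathcal C_\theta.\tag{11}$$

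*Step 2: proof of (9) when $\alpha\le Q$.* Here $\mathbb E[k_g/a]\le1/\theta_0$. Thus $m(\theta)\le Q(1+\log(32/\varepsilon))\le1024R/\varepsilon^2$.

*Step 3: proof of (9) when $\alpha>Q$.* Here $\theta\ge\varepsilon/(32e)$. For $x>0$ and $y\ge\theta$, put $d=|\sqrt x-1|+|\sqrt y-1|$. We claim that

$$\frac xy-1-(x-y)=\frac{(x-y)(1-y)}y\le\frac{5d^2}\theta.\tag{12}$$

The middle term is positive in only two cases.

- If $y>\max(1,x)$, both $y-x$ and $y-1$ are at most $2d\sqrt y$.
- If $y<\min(1,x)$, then $x-y\le d^2+2d$ and $1-y\le\min(1,2d)$.

Either way (12) follows.

Take $x=b_g$ and $y=a$. Since $(\sqrt x-1)^2\le\chi(x)$, (11) gives $\mathbb Ed^2\le4\eta$. Also $\mathbb E(b_g-a)\le1-\mathbb Ea\le\eta$. Hence $\mathbb E[b_g/a]\le1+21\eta/\theta$. Using $\mathbb E[1/a]\ge1$, we obtain

$$\mathbb E[k_g/a]=\frac{\mathbb E[b_g/a]-\theta\,\mathbb E[1/a]}{1-\theta}\le1+\frac{21R}{\alpha\theta}.$$

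Thus $m(\theta)\le21R/\theta\le2000R/\varepsilon$, and (9) is proved.

*Step 4: conclusion.* By (9), $m$ never takes the value $M$ on $[\theta_0,1]$. Therefore $m(\theta_0)<M$. The first two claims, for $\theta=\theta_0$, now follow from (10) and (11).

For the third claim, put $z=\frac12e^{-Q/\alpha}$. Then $\chi(z)\ge Q/(2\alpha)$, while $\mathbb E\chi(a)\le R/\alpha$. As $\chi$ decreases on $(0,1]$, Markov's inequality gives $\pi(a<z)\le2R/Q=\varepsilon/16$. Hence $\mathbb E[\theta_0/a]\le\theta_0/z+\pi(a<z)\le\varepsilon/8$. ∎

The last lemma produces the feature map. It uses the classical fact that $\log(x+y)$ is a negative definite kernel [20].

**Lemma 3.3.** *Let $b_g$, $g\in\mathcal G$, be positive functions with $\mathbb Eb_g\le1$ and $-\alpha\mathbb E\log b_g\le R$. There is a feature map $\varphi$ with the following property. Suppose that $\mu,\mu'\in\mathcal P(\mathcal G)$ and $J_0>0$ satisfy*

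$$J(\langle\nu,b\rangle,\langle\nu',b\rangle)\ge J_0\qquad\text{for all distributions }\nu\ll\mu,\ \nu'\ll\mu'.$$

*Then $\|\langle\mu-\mu',\varphi\rangle\|\ge2^{-N}$, where $N=\lceil3R/J_0\rceil$.*

*Proof.* In $L^2(\Omega\times(0,\infty),\ \alpha\pi\otimes ds/s)$, put $F(a)(\omega,s)=e^{-sa(\omega)}-e^{-s}$. Frullani's integral gives $\|F(a)-F(a')\|^2=J(a,a')$. In particular,

$$\|F(b_g)\|^2=2\alpha\mathbb E\log\tfrac{1+b_g}2-\alpha\mathbb E\log b_g\le R.$$

So $\varphi(g)=F(b_g)/\sqrt R$ is a feature map.

Let $a_n$ be the average of $b_g$ over $n$ independent draws from $\mu$, and let $\mathbf E$ denote expectation over the draws. Put $h_n=-\alpha\,\mathbf E\,\mathbb E\log a_n$, which lies in $[0,R]$. Define $a'_n$ and $h'_n$ in the same way from $\mu'$, with independent draws.

If $\tilde a_n$ is an independent copy of $a_n$, then $(a_n+\tilde a_n)/2$ has the law of $a_{2n}$. The variance of $F(a_n)$ is therefore $\frac12\mathbf EJ(a_n,\tilde a_n)=h_n-h_{2n}$. It follows that

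$$J_0\le\mathbf EJ(a_n,a_n')=(h_n-h_{2n})+(h'_n-h'_{2n})+\|\mathbf EF(a_n)-\mathbf EF(a'_n)\|^2.\tag{13}$$

At the point $(\omega,ns)$, the function $\mathbf EF(a_n)-\mathbf EF(a'_n)$ equals $X^n-Y^n$, where $X=\langle\mu,e^{-sb(\omega)}\rangle$ and $Y=\langle\mu',e^{-sb(\omega)}\rangle$. We have $|X^n-Y^n|\le n|X-Y|$, and $ds/s$ is invariant under dilations. So the last term of (13) is at most $n^2R\,\|\langle\mu-\mu',\varphi\rangle\|^2$.

Summing (13) over $n=1,2,4,\dots,2^{N-1}$ gives

$$3R\le NJ_0\le2R+4^NR\,\|\langle\mu-\mu',\varphi\rangle\|^2.\qquad∎$$

### 3.5. Proof of Theorem 2.5

Assume that $\delta<c\varepsilon^2\vartheta T$, as otherwise there is nothing to prove. Since $\kappa_\varepsilon$ is finite, some loss has oscillation at least $\varepsilon$. Playing it with random signs and using Khintchine's inequality gives

$$\delta\ge\varepsilon\sqrt{T/8}.\tag{14}$$

These two inequalities imply $\varepsilon T\ge16$. Put

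$$M=\frac{\vartheta T}{256},\qquad K=\Big\lfloor\frac{\varepsilon T}{64\delta}\Big\rfloor.$$

Then $M>6000\delta/\varepsilon^2$ and $K\ge\varepsilon T/(128\delta)$. By (14), $K\le\delta/(8\varepsilon)\le M$.

Shorter loss sequences can be padded with zeros. Summing (3) with $f=-\ell_t$ and using (2), we get for $t\le T$

$$\Psi(S_t)-\Psi(S_0)\ge-\sum_{i\le t}\langle\hat\rho_i,\ell_i\rangle\ge\max S_t-\delta.\tag{15}$$

*Step 1: if $\|S\|_\infty\le M$, then $\Psi(S)\ge\Psi(0)+\max S-2\delta$.*

In case (b), $S$ is a sum of $T$ losses, and (15) applies directly.

In the other cases, let $S$ be maximal at $g$. It suffices to find $U$ with $U(g)=0$, $U\le-2M$ elsewhere, and $\Psi(U)\ge\Psi(0)-2\delta$. Indeed, we then have $S\ge\max S+U$. In case (c), (15) shows that $U=T(\mathbf 1_{\{g\}}-1)$ works.

In case (a), the symmetry of $\mathcal L$ provides $\ell\in\mathcal L$ with $\max\ell-\ell(g)\ge\varepsilon/2$. Put

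$$Z=\{g'\ne g:\ell(g')<\max\ell-\varepsilon/4\},\qquad U_0=-\tfrac{\varepsilon T}4\mathbf 1_Z.$$

Then $U_0\ge T(\ell-\max\ell)$. So (15), with $\mathrm{pen}=0$ and $T$ losses equal to $-\ell$, gives $\Psi(U_0)\ge\Psi(0)-\delta$.

Now take $\mathrm{pen}=-U_0$ and play $\ell$ for $\tau=\lfloor\varepsilon T/16\rfloor\ge\varepsilon T/32$ rounds. By (15), the function $U=U_0-\tau(\ell-\ell(g))$ satisfies $\Psi(U)\ge\Psi(U_0)-\delta$. It vanishes at $g$. On $Z$ it is at most $-\varepsilon T/8\le-2M$, and at the remaining points it is at most $-\tau\varepsilon/4\le-2M$.

*Step 2: if $\|S\|_\infty\le M$ and $\ell\in\mathcal L$, then $\Delta_{K\ell}\Psi(S)\le K\varepsilon/8$.*

The function $\psi(s)=\Psi(S+s\ell)$ is convex. Take $s\in[-K,K-1]$ such that $\psi$ is differentiable at $s$ and at $s+1$. We first bring the algorithm to the state $S'=S+s\ell$, up to an additive constant.

- In case (a), take $\mathrm{pen}=\max S'-S'$. No round is needed.
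- In case (b), $\lfloor T/2\rfloor$ rounds suffice, because $\|S'\|_\infty\le2M$.
- In case (c), finitely many point losses suffice.

In cases (b) and (c), the regret of this phase is nonnegative. Indeed, by (3) the learner's loss is at least $\Psi(0)-\Psi(S')\ge-\max S'$.

Now alternate the losses $-\ell$ and $\ell$. Each pair of rounds leaves the comparator unchanged. By (3), it costs the learner $\psi'(s+1)-\psi'(s)$, whatever the tie-breaking rule. Use $\lfloor T/4\rfloor\ge T/8$ pairs in cases (a) and (b), and let the number of pairs tend to infinity in case (c). We obtain $\psi'(s+1)-\psi'(s)\le8\delta/T$ for almost every $s\in[-K,K-1]$. Hence

$$\Delta_{K\ell}\Psi(S)=\int_0^K\big(\psi'(s)-\psi'(s-K)\big)\,ds\le\frac{8K^2\delta}T\le\frac{K\varepsilon}8.$$

*Step 3: reduction to finite $\Omega$ and $\alpha>0$.*

Approximating $C$ in $L^1(\pi)$ by a simple function changes $\Phi$ by a uniformly small amount. For a simple cost, merging the points of each cell of $\Omega$ leaves $\Phi$ unchanged. This is because merging cannot increase mutual information, and a merged coupling lifts to one with the same information. Finally, raising $\alpha$ by $\zeta$ changes $\Phi$ by at most $\zeta\log|\mathcal G|$.

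We thus obtain a penalty as in Section 3.4, normalized as there, such that for $R=3\delta$, all $\|S\|_\infty\le M$ and all $\ell\in\mathcal L$,

$$\Psi(S)\ge\max S-R,\qquad\Delta_{K\ell}\Psi(S)\le K\varepsilon/4.\tag{16}$$

*Step 4: the margin.*

Take $\theta$ from Lemma 3.2 and $\varphi$ from Lemma 3.3. Let $\mu,\mu'$ be $\varepsilon$-separated by $\ell$, and let $\nu\ll\mu$ and $\nu'\ll\mu'$.

The function $a=\langle\nu,b\rangle$ equals $\langle w,k\rangle$ with $w=(1-\theta)\nu+\theta w_0$. The mass of $\rho_w$ outside the support of $\mu$ is at most

$$\theta\sum_gw_0(g)\,\mathbb E[k_g/a]=\mathbb E[\theta/a]\le\varepsilon/8.$$

The same holds for $\nu'$, with $a'$ and $w'$ defined likewise. Since $|\ell|\le1$, we get $\langle\rho_w-\rho_{w'},\ell\rangle\ge\varepsilon/2$.

Also $\bar a\in\mathcal C_\theta$, so $\|S^{\bar a}\|_\infty\le M$. Lemma 3.1 with $f=K\ell$, together with (16), gives $J(a,a')\ge K\varepsilon/4$. Lemma 3.3 and (14) then yield

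$$\log\frac1{\kappa_\varepsilon}\le\Big\lceil\frac{36\delta}{K\varepsilon}\Big\rceil\le1+\frac{4608\,\delta^2}{\varepsilon^2T}\le\frac{4616\,\delta^2}{\varepsilon^2T}.$$

Thus $\delta\ge\frac\varepsilon{68}\sqrt{T\log(1/\kappa_\varepsilon)}$. ∎

### 3.6. Proofs of Theorem 2.6 and its corollaries

**Theorem 2.6.** Theorem 2.4 gives 4 ⇒ 2, and 2 ⇒ 1 ⇒ 3 is immediate.

Assume 3, and fix $\varepsilon=1/n$. For some $T$, we have $V_T<c\varepsilon^4T$ throughout $\mathscr F$. Theorem 2.5(a) then gives $\kappa_\varepsilon\ge e^{-T}$ throughout $\mathscr F$. Put $\kappa=e^{-T}/3$.

Fix a problem, and a feature map for which the infimum defining $\kappa_\varepsilon$ is at least $2\kappa$. Let $\ell\in\mathcal L$, and put $s_i=-1+i\varepsilon$ for $0\le i<2n$. The convex hulls of $\varphi(\{\ell\ge s_i+\varepsilon\})$ and $\varphi(\{\ell\le s_i\})$ are at distance at least $2\kappa$. So there is a function $f_i=u_i\cdot\varphi-c_i$, with $\|u_i\|\le1$ and $|c_i|\le1$, such that

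$$f_i\ge\kappa\ \text{ on }\{\ell\ge s_i+\varepsilon\},\qquad f_i\le-\kappa\ \text{ on }\{\ell\le s_i\}.\tag{17}$$

If one of the two sets is empty, take $f_i=\pm1$.

By the Weierstrass theorem, choose a polynomial $P:[-2,2]\to[0,1]$ with $P\ge1-\varepsilon$ on $[\kappa,2]$ and $P\le\varepsilon$ on $[-2,-\kappa]$. Let $d$ be its degree. Compare

$$\ell=-1+\varepsilon\sum_i\min\Big\{1,\frac{(\ell-s_i)_+}\varepsilon\Big\}\qquad\text{and}\qquad\tilde\ell=-1+\varepsilon\sum_iP(f_i).$$

At each point, the summands differ by at most $\varepsilon$, except for at most one index. Hence $\|\ell-\tilde\ell\|_\infty\le3\varepsilon$.

The function $\tilde\ell$ is affine in the feature map $d^{-1/2}\bigoplus_{j=1}^d\varphi^{\otimes j}$. Its coefficient vector has norm bounded in terms of $P$ alone. Therefore $\sup_{\mathscr F}\gamma_{3\varepsilon}<\infty$, which proves 4. ∎

**Corollary 2.7.** The first statement is Theorem 2.4. For the second, we recall the standard bound $B=O(1+\kappa_1^{-2})$ (see [16]).

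Take $\kappa=\min(1,\kappa_1/3)$ and separate each set $A$ from its complement as in (17). After appending coordinates and rescaling, we get unit vectors $x_g,y_A$ with $x_g\cdot y_A\ge\kappa/2$ if $g\in A$, and $x_g\cdot y_A\le-\kappa/2$ otherwise. For a Gaussian vector $r$, the signs of $r\cdot x_g$ and $r\cdot y_A$ have correlation proportional to $\arcsin(x_g\cdot y_A)$. So $O(\kappa^{-2})$ such signs form a valid message.

If $\sup_{\mathscr F}B=\infty$, it follows that $\inf_{\mathscr F}\kappa_1=0$. Theorem 2.5(a) then gives $\sup_{\mathscr F}V_T\ge cT$. ∎

**Corollary 2.8.** Two distinct lines through an unknown point determine it, so the class has Littlestone dimension at most $2$. A binary class of Littlestone dimension $d$ satisfies $\mathcal R_T=O(\sqrt{dT})$ [21]. The small losses of $\mathcal L^+$ add at most $\vartheta\sqrt{2T\log p}=\sqrt{2T}$ to $\mathcal R_T$. Proposition 2.2 therefore gives $\delta=O(\sqrt T)$ on both problems.

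Now let $\varphi$ be any feature map, and let $\varphi_0$ be $\varphi$ minus its uniform mean. Two distinct random points of a uniformly random line $A$ form a uniform pair of distinct points. The expected inner product of their images under $\varphi_0$ is thus nonpositive, and

$$\mathbf E\,\Big\|\frac1q\sum_{g\in A}\varphi_0(g)\Big\|^2\le\frac1q.$$

For some line $A$, the means of $\varphi$ on $A$ and on its complement are then within $\frac q{q-1}q^{-1/2}\le2q^{-1/2}$ of each other. Hence $\log(1/\kappa_1)\ge\frac18\log p$ for both problems.

Apply Theorem 2.5 with $\varepsilon=1$, using case (a) for $\mathcal L$ and case (b) for $\mathcal L^+$. Since $\vartheta T\ge\sqrt{T\log p}$, this gives the lower bounds. The matching upper bound is in Theorem 2.4. ∎
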